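# Vanilla Score Matching Distorts Mixture Weights: A Sharp Threshold and the Limit Law Below It

Claude

*Autonomous unpublished manuscript*

## Abstract

Vanilla score matching is known to estimate the weights of well-separated modes inefficiently, but the existing theory does not say what the estimator returns when it fails. We answer this question for mixtures of any fixed number of isotropic Gaussians with known means, letting the sample size $n$ and the separation grow together. The estimator is consistent if and only if $n\gg\Delta e^{\Delta^2/2}$, where $2\Delta$ is the length of the longest edge of a minimum spanning tree of the means. Below this threshold, the error is systematic. If the tree is unique, then along every edge of half-length $\beta\sqrt{2\log n}$ with $\beta>1$, the true log-odds are multiplied by $\beta$ and perturbed by independent noise with an explicit law. As $\beta\to\infty$, the estimator becomes a maximum-margin rule and collapses onto one mode. With three modes it can give almost all the mass, with probability close to one, to a mode that carries almost none.

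## 1 Introduction

Score matching (SM; Hyvärinen, 2005) fits a model by comparing gradients of log-densities. These gradients barely react to the relative weights of modes that are separated by a region of low density. This is known as the blindness of SM (Wenliang and Kanagawa, 2020; Zhang et al., 2022), and Koehler et al. (2023) connected the resulting loss of efficiency to isoperimetry.

Lütke Schwienhorst, Klein and Lederer (2026), abbreviated LKL below, made the connection explicit for the family $\theta\mathcal N(\mu_1,\mathbb I_d)+(1-\theta)\mathcal N(\mu_2,\mathbb I_d)$ with known means at distance $2\Delta$. They showed that the family has isoperimetric constant $\mathtt C_{\rm IP}=2\varphi(\Delta)$, with $\varphi$ the standard Gaussian density, and that the score matching estimator (SME) satisfies
$$
\operatorname{AVar}[\hat\theta]\gtrsim\Delta/\mathtt C_{\rm IP}.\tag{1.1}
$$
For a diffusion-based estimator, they obtained an error bound that does not deteriorate with $\Delta$.

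Inequality (1.1) concerns the limit $n\to\infty$ at fixed $\Delta$, in which the SME is consistent. It says nothing about samples that leave the region between the modes empty. Such samples are typical: at $\Delta=5$, fewer than one observation in three million crosses the midpoint. The high-probability guarantee of LKL does not cover them either, since it is an upper bound that requires $n$ to exceed an unspecified threshold. Yet their simulations, with $n=100$ and $\Delta$ up to $6$, lie largely in this range. This raises two questions.

**Question 1:** Exactly how many observations does the SME need, for any number of modes?

**Question 2:** What does the SME return when it has fewer?

A flat loss suggests that the answer to Question 2 is a value unrelated to the truth. This is not the case. For two modes and $\Delta/\sqrt{2\log n}\to\beta\in(1,\infty)$, we prove that
$$
\log\frac{\hat\theta}{1-\hat\theta}\xrightarrow{d}\beta\left(\log\frac{\theta_0}{1-\theta_0}+\xi\right),\tag{1.2}
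$$
where $\xi$ is symmetric and has an explicit density that does not depend on $\theta_0$.

The mechanism is as follows. The part of the loss that depends on the weights is dominated by the few observations that reach furthest into the gap, and the SME places the decision boundary of the fitted mixture roughly halfway between them. The heavier mode reaches further because it has more observations. Moving the boundary by $x$ changes the log-odds by $2\Delta x$, so this small advantage is magnified.

**Our contributions.** We study the global minimizer of the non-convex empirical SM loss over the whole simplex, for any fixed number of modes in any fixed dimension.

1. We give a necessary and sufficient condition for consistency (Theorem 3.10). For two modes it reads $n\mathtt C_{\rm IP}/\Delta\to\infty$. In general it depends on the longest edge of a minimum spanning tree of the means.
2. We derive the limit law at and below the threshold (Theorems 3.8 and 3.9). When the tree is unique, the errors along its edges are asymptotically independent, and every long edge obeys (1.2) (Corollary 3.11).
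3. We exhibit three forms of mode collapse (Proposition 3.13 and Corollary 3.14). Two very distant modes make the whole sample worth one observation. With three modes the SME can be confidently wrong. With many equally weighted collinear modes, one mode receives a share of the mass that does not shrink with their number.

**Further related work.** Qin and Risteski (2024) and Chewi et al. (2025) prove efficiency results for annealed and diffusion-based losses. Dennehy et al. (2026) prove lower bounds for recovering a mixture weight from a score observed in Gaussian white noise. Their observation model differs from minimizing the empirical SM loss, where extreme observations determine the error. To our knowledge, neither a sharp consistency threshold nor a non-Gaussian limit was known for the SME of a mixture weight, even with two modes.

Several of our tools come from other areas. Stable limits for sums of exponentials of Gaussians are classical in the random energy model (Bovier et al., 2002; Ben Arous et al., 2005). That model has been applied to statistical learning by Biroli and Mézard (2024) and Levien and GrandPre (2026). Losses with exponential tails are known to produce maximum-margin rules (Rosset et al., 2003), and Chaudhuri et al. (2023) used extreme value theory to show that class imbalance shifts the maximum-margin classifier. Our contribution is to show that the SME, which sees no labels, is governed by these mechanisms, and to determine how they combine across modes.

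**Organization of the paper.** Section 2 sets up the model and the estimator. Section 3 reduces the loss to one-dimensional problems and derives the main results. Section 4 discusses their scope. Proofs that are not given in the text are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $[k]:=\{1,\dots,k\}$, $x\wedge y:=\min\{x,y\}$ and $x_+:=\max\{x,0\}$. The Euclidean norm is $\|\cdot\|$. The logistic function is $\sigma(y):=1/(1+e^{-y})$, so that $\sigma'=\sigma(1-\sigma)$. An event holds with high probability (whp) if its probability tends to one.

The positive constants $c,C$ may change from line to line and depend neither on $n$ nor on the scale $r$ introduced below. Terms written as $o(r^2)$ are bounded by deterministic sequences of that order, uniformly over the observations and parameters under consideration.

### 2.2 Statistical model

Fix $k\ge2$ distinct points $v_1,\dots,v_k\in\mathbb R^d$. For a scale $r>0$, let $\mu_j:=rv_j$ be the known means and consider
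$$
\mathbb P_\theta:=\sum_{j=1}^k\theta_j\,\mathcal N(\mu_j,\mathbb I_d),\qquad
\theta\in\Theta:=\Big\{\theta\in[0,1]^k:\sum_j\theta_j=1\Big\},
$$
with density $f_\theta$. For $k=2$ this is the model of LKL, without a lower bound on the weights. We set
$$
\Delta_{jl}:=\frac{\|\mu_j-\mu_l\|}{2},\qquad u_{jl}:=\frac{\mu_l-\mu_j}{2\Delta_{jl}}\quad(j\ne l),\qquad D_j(x):=\|x-\mu_j\|^2 .
$$

**Definition 2.1** (Levels and links). Let $\mathcal C_0$ be the partition of $[k]$ into singletons. As long as $\mathcal C_{m-1}$ has more than one block, let

- $\Delta_m$ be the smallest $\Delta_{jl}$ with $j,l$ in different blocks of $\mathcal C_{m-1}$;
- $E_m$ be the set of ordered pairs $(j,l)$ in different blocks with $\Delta_{jl}=\Delta_m$;
- $\mathcal C_m$ be obtained by merging the blocks that $E_m$ connects.

Let $M$ be the last level. The elements of $E_m$ are the *links* of level $m$. We write $\mathcal V_m$ for the space of vectors in $\mathbb R^k$ that are constant on each block of $\mathcal C_m$.

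This is Kruskal's algorithm with ties processed simultaneously. The links do not depend on $r$, and $2\Delta_M$ is the length of the longest edge of any minimum spanning tree of the means. Viewed as undirected edges, the links form a tree exactly when the minimum spanning tree is unique, for example when all distances are distinct.

### 2.3 Estimator

The SME $\hat\theta$ is any measurable minimizer over $\Theta$ of $\sum_{i=1}^nm_{\rm SM}(\theta,X_i)$, where
$$
m_{\rm SM}(\theta,x):=\|\nabla\log f_\theta(x)\|^2+2\operatorname{div}\nabla\log f_\theta(x).
$$
We write $\hat b:=\log\hat\theta$, taken entrywise.

**Lemma 2.2** (The contrast as a clustering cost). *Let $w_j\propto\theta_je^{-D_j(x)/2}$ be the posterior probabilities of the components at $x$. Then*
$$
m_{\rm SM}(\theta,x)=\sum_jw_jD_j(x)+2\sum_{j,l}w_jw_l\Delta_{jl}^2-2d .
$$

*Proof.* Let $\bar\mu:=\sum_jw_j\mu_j$ and $V:=\sum_jw_j\|\mu_j-\bar\mu\|^2=2\sum_{j,l}w_jw_l\Delta_{jl}^2$. The score is $\bar\mu-x$, its divergence is $V-d$, and $\|\bar\mu-x\|^2=\sum_jw_jD_j(x)-V$. ∎

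## 3 Main results

### 3.1 Assumptions

Both assumptions are in force unless stated otherwise.

**Assumption 3.1** (Well-specified model). The data are $X_i=\mu_{J_i}+Z_i$, where the unobserved labels $J_i\sim p$ and the noise vectors $Z_i\sim\mathcal N(0,\mathbb I_d)$ are all independent. The true weight vector $p\in\Theta$ is fixed and has positive entries.

**Assumption 3.2** (Joint limit). We have $n\to\infty$ and $r\to\infty$. With $a:=\sqrt{2\log n}$ and $\Lambda_m:=n\varphi(\Delta_m)/\Delta_m$, the limits
$$
\lambda_m:=\lim\Lambda_m,\qquad\beta_m:=\lim\Delta_m/a
$$
exist in $[0,\infty]$ for every level $m$.

We call level $m$ *dense* if $\lambda_m=\infty$, *critical* if $0<\lambda_m<\infty$, and *sparse* if $\lambda_m=0$.

**Remark 3.3** (Meaning of the assumptions). The limits always exist along a subsequence. For $(j,l)\in E_m$, the expected number of observations from component $j$ that pass the midpoint of the link is asymptotic to $p_j\Lambda_m$. Since $\Lambda_m/\Lambda_{m+1}\to\infty$, the dense levels come first, followed by at most one critical level and then by the sparse ones. A level is dense if $\beta_m<1$ and sparse if $\beta_m>1$. The $\beta_m$ are either all finite or all infinite.

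### 3.2 The structure of the score matching loss

For an observation with $J_i=j$ and for $l\ne j$, define its displacement towards $\mu_l$ and the corresponding log-likelihood ratio by
$$
z_i^{jl}:=\langle Z_i,u_{jl}\rangle,\qquad Y_i^{jl}:=\tfrac12\{D_j(X_i)-D_l(X_i)\}=2\Delta_{jl}(z_i^{jl}-\Delta_{jl}).
$$
Further, let
$$
\psi_\Delta(y,s):=\sigma'(y+s)+\frac{y}{2\Delta^2}\big\{\mathbf 1(y>0)-\sigma(y+s)\big\}.
$$
Both summands are nonnegative. We define the loss of a link and the loss of a level by
$$
H_{jl}(s):=\sum_{i:J_i=j}\psi_{\Delta_{jl}}(Y_i^{jl},s),\qquad U_m(b):=\sum_{(j,l)\in E_m}H_{jl}(b_l-b_j).
$$
For $k=2$, Lemma 2.2 shows that the empirical SM loss equals $4\Delta_1^2U_1(\log\theta)$ plus a term free of $\theta$. For larger $k$, the levels contribute on different exponential scales $e^{G(\Delta_m)}$, where
$$
G(\Delta):=\begin{cases}\log n-\Delta^2/2,&\Delta\le a,\\ 2\Delta(a-\Delta),&\Delta>a.\end{cases}
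$$

The next two lemmas separate these scales. They are proved in Appendices A.2 and A.3.

**Lemma 3.4** (A lower bound on the estimated weights). *Whp, $\min_j\hat\theta_j\ge e^{-o(r^2)}$.*

**Lemma 3.5** (Reduction to links). *There is $c>0$ with the following property. For every deterministic sequence $\gamma=o(r^2)$, whp,*
$$
U_m(\hat b)\le U_m(\hat b+g)+e^{G(\Delta_m)-cr^2}
$$
*for all levels $m$ and all $g\in\mathcal V_{m-1}$ with $\|g\|_\infty\le\gamma$.*

To describe the limits of the link losses, attach to every ordered link an independent unit-rate Poisson process $0<\Gamma_1^{jl}<\Gamma_2^{jl}<\cdots$. If $\beta_M<\infty$, define for $(j,l)\in E_m$
$$
H^*_{jl}(s):=\begin{cases}
p_j\,e^{s/2},&m\text{ dense},\\[2pt]
\sum_{q\ge1}\sigma'\big(s+2\log(\lambda_mp_j/\Gamma_q^{jl})\big),&m\text{ critical},\\[2pt]
p_j^{2\beta_m}S_{jl}\,e^{s},&m\text{ sparse},
\end{cases}\tag{3.1}
$$
where $S_{jl}:=\sum_{q\ge1}(\Gamma_q^{jl})^{-2\beta_m}$. By Campbell's formula, $S_{jl}$ is a positive stable variable of index $1/(2\beta_m)$. Let $U_m^*(b):=\sum_{(j,l)\in E_m}H^*_{jl}(b_l-b_j)$. The following lemmas are proved in Appendices A.4 and A.5.

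**Lemma 3.6** (Limits of the link losses). *Let $\beta_M<\infty$. There are deterministic $N_m=e^{G(\Delta_m)+o(r^2)}$ and $c>0$ such that:*

1. *The functions $H_{jl}/N_m$, for $(j,l)\in E_m$ and $m\in[M]$, converge jointly in distribution to the $H_{jl}^*$, in the topology of locally uniform convergence.*
2. *For $(j,l)\in E_m$, we have $\sup_{0\le s\le\Delta_m^2}e^{cs}N_m/H_{jl}(s)=O_{\mathbb P}(1)$.*

**Lemma 3.7** (The limit problem). *Let $\beta_M<\infty$. Almost surely, there is exactly one $\theta^*\in\Theta$ with positive entries such that $b^*:=\log\theta^*$ satisfies*
$$
U^*_m(b^*)\le U^*_m(b^*+g)\quad\text{for all }m\in[M],\ g\in\mathcal V_{m-1}.\tag{3.2}
$$
*If all levels are dense, then $\theta^*=p$. Otherwise, $\mathbb P(\theta^*=p)=0$.*

In words, $b^*$ minimizes $U_1^*$, minimizes $U_2^*$ among the minimizers of $U_1^*$, and so on.

### 3.3 The limit law and the threshold

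**Theorem 3.8** (Limit law of the SME). *If $\beta_M<\infty$, then $\hat\theta\xrightarrow{d}\theta^*$.*

*Proof.* We show by induction on $m$ that the differences of $\hat b$ within the blocks of $\mathcal C_m$ are $O_{\mathbb P}(1)$. This is trivial for $m=0$.

Given the claim for $m-1$, let $g\in\mathcal V_{m-1}$ subtract from $\hat b$ its average on each block. Then $\hat b+g=O_{\mathbb P}(1)$, and whp $\|g\|_\infty=o(r^2)$ by Lemma 3.4. Lemma 3.5 and part 1 of Lemma 3.6 give $U_m(\hat b)/N_m=O_{\mathbb P}(1)$. Whp all differences of $\hat b$ are below $\Delta_m^2$, and the link losses are nonnegative. Part 2 of Lemma 3.6 therefore yields $(\hat b_l-\hat b_j)_+=O_{\mathbb P}(1)$ for every $(j,l)\in E_m$. Since $E_m$ contains both orientations of each link, the claim holds for $m$.

Thus $\hat b$ is tight. Take any subsequential joint limit of $\hat b$ and the normalized link losses. For fixed $g$, the inequality in Lemma 3.5, divided by $N_m$, passes to this limit. By continuity, a countable dense set of vectors $g$ suffices to conclude that the limit satisfies (3.2) almost surely. Lemma 3.7 identifies it as $b^*$. ∎

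For still larger separations, only the extreme observations matter. Let $z^*_{jl}:=\max_{i:J_i=j}z_i^{jl}$.

**Theorem 3.9** (Maximum margin and mode collapse). *Suppose that $\beta_M=\infty$ and that the links form a tree. Then, for every link,*
$$
\log\frac{\hat\theta_j}{\hat\theta_l}=\Delta_{jl}\,(z^*_{jl}-z^*_{lj})+o_{\mathbb P}(1).\tag{3.3}
$$
*Moreover, $\max_j\hat\theta_j\to1$ in probability.*

By (3.3), the fitted boundary $\{w_j=w_l\}$ lies asymptotically at distance $\Delta_{jl}+(z^*_{jl}-z^*_{lj})/2$ from $\mu_j$. Among the hyperplanes orthogonal to the link, this one separates the two samples with the largest margin.

*Proof.* We first derive a balance equation that holds whether or not the links form a tree. Fix a level $m$ and write $\Delta=\Delta_m$ and $G=G(\Delta)=-2\Delta^2+o(r^2)$.

Whp every label occurs and, by part 1 of Lemma B.2, $\max_i\|Z_i\|=o(r)$. Hence $Y_i^{jl}=-2\Delta^2+o(r^2)$ for $(j,l)\in E_m$. Since $n=e^{o(r^2)}$, we obtain for $s=o(r^2)$ that
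$$
H_{jl}(s)=e^s\,\Xi_{jl}+O(e^{G-cr^2}),\qquad
\Xi_{jl}:=\sum_{i:J_i=j}\Big(2-\frac{z_i^{jl}}\Delta\Big)e^{Y_i^{jl}}=e^{G+o(r^2)}.
$$
Let $S$ be a union of blocks of $\mathcal C_{m-1}$ such that $\partial S:=\{(j,l)\in E_m:j\in S,\ l\notin S\}$ is nonempty. Put
$$
\Sigma_+:=\sum_{(j,l)\in\partial S}\Xi_{jl}\frac{\hat\theta_l}{\hat\theta_j},\qquad
\Sigma_-:=\sum_{(j,l)\in\partial S}\Xi_{lj}\frac{\hat\theta_j}{\hat\theta_l}.
$$
Both sums are $e^{G+o(r^2)}$ by Lemma 3.4. Lemma 3.5 with $g=\frac12\log(\Sigma_+/\Sigma_-)\mathbf 1_S$ gives $(\sqrt{\Sigma_+}-\sqrt{\Sigma_-})^2=O(e^{G-cr^2})$. Therefore
$$
\Sigma_+/\Sigma_-\xrightarrow{\mathbb P}1.\tag{3.4}
$$
In addition, part 3 of Lemma B.3 shows that
$$
\log\Xi_{jl}=2\Delta(z_{jl}^*-\Delta)+\log2+o_{\mathbb P}(1).\tag{3.5}
$$

Now let the links form a tree. Delete the edge $\{j,l\}$ and let $S$ be the component containing $j$. Then $\partial S=\{(j,l)\}$, and (3.3) follows from (3.4) and (3.5). By part 1 of Lemma B.3, jointly over the links,
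$$
\frac a{\Delta_{jl}}\log\frac{\hat\theta_j}{\hat\theta_l}\xrightarrow{d}\log\frac{p_j}{p_l}+\log\frac{\Gamma_1^{lj}}{\Gamma_1^{jl}}.\tag{3.6}
$$
For arbitrary $j\ne l$, summing along the path in the tree shows that $(a/r)\log(\hat\theta_j/\hat\theta_l)$ has a limit law without atoms. Since $r/a\to\infty$, all these log-ratios diverge in absolute value, in probability. Hence the largest weight tends to one. ∎

**Theorem 3.10** (Sharp threshold for consistency). *Grant Assumption 3.1, and let $n,r\to\infty$ at arbitrary rates. Then*
$$
\hat\theta\xrightarrow{\mathbb P}p\quad\Longleftrightarrow\quad\frac{n\varphi(\Delta_M)}{\Delta_M}\to\infty .
$$

*Proof.* By passing to subsequences, we may grant Assumption 3.2. If $\beta_M<\infty$, the claim follows from Theorem 3.8 and Lemma 3.7.

If $\beta_M=\infty$, then $\Lambda_M\to0$, so we must rule out consistency. Let $j$ be an endpoint of a link of level $1$ and apply (3.4) with $S=\{j\}$. Consistency and (3.5) would imply
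$$
\Delta_1\Big(\max_{l:(j,l)\in E_1}z^*_{jl}-\max_{l:(j,l)\in E_1}z^*_{lj}\Big)=O_{\mathbb P}(1).
$$
By Lemma B.3, the bracket multiplied by $a$ converges to a difference of independent continuous random variables. This contradicts $\Delta_1/a\to\infty$. ∎

For $k=2$, the criterion is $n\mathtt C_{\rm IP}/\Delta\to\infty$. For $k\ge3$, the isoperimetric constant of the whole family is in general not the relevant quantity. The family contains the mixtures of its two most distant components, so Proposition 3.7 of LKL bounds its constant by $2\varphi(\max_{j,l}\Delta_{jl})$. For equally spaced collinear means this is $2\varphi((k-1)\Delta_M)$, which is far smaller than $\varphi(\Delta_M)$.

### 3.4 The distortion of the weights

On a tree, the limit is explicit. For $\alpha\in(0,1/2]$, let
$$
g_\alpha(x):=\frac{\sin(\pi\alpha)}{2\pi\alpha\,\{\cosh x+\cos(\pi\alpha)\}},
$$
and let $g_0:=\sigma'$ be its limit as $\alpha\downarrow0$, the logistic density.

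**Corollary 3.11** (Independent errors along the tree). *Suppose that the links form a tree. The following limits hold jointly and are independent across its edges. Let $(j,l)\in E_m$.*

1. *If $m$ is dense, then $\hat\theta_j/\hat\theta_l\to p_j/p_l$ in probability.*
2. *If $m$ is critical, then*
$$
\log\frac{\hat\theta_j}{\hat\theta_l}\xrightarrow{d}\log\frac{p_j}{p_l}+\operatorname*{arg\,min}_{s\in\mathbb R}\sum_{y\in\Pi}\sigma'(y+s),
$$
*where $\Pi$ is a Poisson process with intensity $\lambda_m\sqrt{p_jp_l}\cosh(y/2)$.*
3. *If $m$ is sparse, with $\beta_m\in[1,\infty]$, then*
$$
\frac{\sqrt{2\log n}}{\Delta_{jl}}\log\frac{\hat\theta_j}{\hat\theta_l}\xrightarrow{d}\log\frac{p_j}{p_l}+\xi,
$$
*where $\xi$ has density $g_{1/(2\beta_m)}$.*

*Proof.* If $\beta_M=\infty$, this is (3.6), since the log-ratio of two independent standard exponential variables is logistic.

Otherwise, take $g$ in (3.2) to be a multiple of the indicator of one side of the edge. This shows that $b_j^*-b_l^*$ minimizes $s\mapsto H^*_{jl}(-s)+H^*_{lj}(s)$. The minimizer is unique by the proof of Lemma 3.7, and different edges involve different Poisson processes. This gives independence and part 1.

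For part 2, the points $2\log(\lambda_mp_j/\Gamma_q^{jl})$ have intensity $\frac12\lambda_mp_je^{-y/2}$. Reflect them, add the points of the link $(l,j)$, and shift all points by $\log(p_j/p_l)$. The result has the law of $\Pi$.

For part 3, put $\alpha=1/(2\beta_m)$. The minimizer is $\beta_m\{\log(p_j/p_l)+\alpha\log(S_{jl}/S_{lj})\}$. By the formula of Lamperti (1958), the ratio of two independent, identically distributed positive $\alpha$-stable variables has density
$$
\frac{\sin(\pi\alpha)}\pi\,\frac{x^{\alpha-1}}{x^{2\alpha}+2x^\alpha\cos(\pi\alpha)+1},\qquad x>0.
$$
The substitution $x^\alpha=e^\xi$ gives $g_\alpha$. ∎

**Remark 3.12** (Tempering and matrix balancing). On a sparse edge with finite $\beta=\beta_m$, the limit of $\hat\theta_j/\hat\theta_l$ has median $(p_j/p_l)^\beta$. For $\beta=1$, the limit is the true ratio times the absolute value of a standard Cauchy variable. If the means are instead equidistant and their single level is sparse, Theorem 3.8 gives
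$$
\theta^*=\operatorname*{arg\,min}_\theta\sum_{j\ne l}p_j^{2\beta}S_{jl}\,\frac{\theta_l}{\theta_j}.
$$
This is the matrix balancing problem of Osborne (1960) for a matrix with independent stable entries.

For the model of LKL, the next result completes the picture at both extremes. It is proved in Appendix A.6.

**Proposition 3.13** (Two modes). *Let $k=2$, grant Assumption 3.1, and let $\Delta=\Delta_{12}\to\infty$.*

1. *If $\nu:=\sqrt{p_1p_2}\,n\varphi(\Delta)/\Delta\to\infty$, then*
$$
\sqrt{\pi\nu}\left(\log\frac{\hat\theta_1}{\hat\theta_2}-\log\frac{p_1}{p_2}\right)\xrightarrow{d}\mathcal N(0,1).
$$
2. *If $\log n=o(\Delta^2)$, where $n\ge1$ may stay fixed, then $\hat\theta_1\xrightarrow{d}\operatorname{Bernoulli}(p_1)$.*

By part 1, the Gaussian approximation holds wherever the SME is consistent. The corresponding variance of $\sqrt n\,\hat\theta_1$ is $(2/\pi)(p_1p_2)^{3/2}\Delta/\mathtt C_{\rm IP}$, which has the order in (1.1) and identifies the constant. In part 2, the limit is the law of the empirical frequency computed from a single labelled observation.

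Further failures appear with more modes.

**Corollary 3.14** (Collapse at finite $\beta$). *Fix $\beta\in(1,\infty)$.*

1. *Let three means lie on a line in the order $1,2,3$, with $\lim\Delta_{12}/a<1$ and $\Delta_{23}/a\to\beta$. For every $\varepsilon\in(0,1)$, there is a positive weight vector $p$ with $p_3=\varepsilon$ such that*
$$
\liminf\mathbb P(\hat\theta_3>1-\varepsilon)\ge1-\varepsilon .
$$
2. *Let $k$ means be equally spaced on a line, with $p_j=1/k$ and $\Delta_1/a\to\beta$. Then*
$$
\mathbb E\big[1/\max\nolimits_j\theta^*_j\big]\le C(\beta),
$$
*where $C(\beta)$ does not depend on $k$.*

*Proof.* 1. By Corollary 3.11,
$$
\frac{\theta_3^*}{1-\theta^*_3}=\frac{p_3^\beta\,p_2^{1-\beta}}{1-p_3}\,e^{\beta\xi}.
$$
The law of $\xi$ does not depend on $p$. For $p_3=\varepsilon$, the right-hand side therefore tends to infinity in probability as $p_2\downarrow0$.

2. By Corollary 3.11, $(b^*_j)_{j\in[k]}$ has independent, identically distributed symmetric increments with finite positive variance. For a random walk with such increments started at zero, the probability of staying at or below $x\ge0$ for $N\ge0$ steps is at most $C(1+x)/\sqrt{N+1}$ (Kozlov, 1976). Applying this on both sides of $j$ gives
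$$
\mathbb P\big(\max\nolimits_lb^*_l-b^*_j\le x\big)\le\frac{C(1+x)^2}{\sqrt{j(k+1-j)}}.
$$
Integrate against $e^{-x}\,dx$ on $[0,\infty)$ and sum over $j$. The left-hand side becomes $\mathbb E\sum_je^{b_j^*-\max_lb^*_l}=\mathbb E[1/\max_j\theta_j^*]$, and the right-hand side is bounded uniformly in $k$. ∎

Part 2 is the mechanism behind the localization of random walks in random environments (Golosov, 1984). Here the estimation errors play the role of the random potential.

## 4 Discussion

Vanilla SM estimates the ratio of two neighbouring weights consistently when many observations fall near the midpoint between the modes. When none do, it infers the ratio from the extreme observations and multiplies the log-odds by $\Delta/\sqrt{2\log n}$. The factor differs from edge to edge, so even the order of the weights can be reversed. For $n=100$, the quantity $n\varphi(\Delta)/\Delta$ is about $2.7$ at $\Delta=2$ and $0.15$ at $\Delta=3$. Between these two values, the mean squared errors of the SME in Table 2 of LKL rise from $0.01$–$0.03$ to $0.07$–$0.11$.

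Our results concern the exact minimizer. At sparse levels, the part of the loss that depends on the weights can be exponentially small, so a floating-point optimizer may not find it. The theorems show that more precise optimization would not repair the estimate.

We have assumed known means, Gaussian components and fixed $k$. For $k\ge3$ we give no rate at dense levels. When $\beta_M=\infty$ and the minimum spanning tree is not unique, we prove inconsistency but do not identify the limit.

## A Omitted proofs

### A.1 The loss between blocks

In Appendices A.1–A.4 we fix a level $m$ and write $\Delta=\Delta_m$ and $G=G(\Delta_m)$. Blocks are those of $\mathcal C_{m-1}$.

Let $\theta\in\Theta$ have positive entries on every block with more than one element. For a block $A$, let $\theta^A$ be the normalized restriction of $\theta$ to $A$, understood as the point mass if $A$ is a singleton. With $A$ the block of $J_i$, define
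$$
\rho_i(\theta):=m_{\rm SM}(\theta,X_i)-m_{\rm SM}(\theta^A,X_i),\qquad R(\theta):=\sum_i\rho_i(\theta).
$$
The subtracted terms depend only on the restrictions, so
$$
R(\hat\theta)\le R(\theta')\quad\text{whenever $\theta'$ and $\hat\theta$ have the same restrictions.}\tag{A.1}
$$

Evaluate all quantities at $X_i$. Let $W:=\sum_{j\in A}w_j$, and let $\bar D$ and $V$ be the first and second terms in Lemma 2.2 for $\theta^A$. The posterior probabilities under $\theta$ on $A$ are $W$ times those under $\theta^A$. Together with $1-W=\sum_{h\notin A}w_h$, this gives $\rho_i=\sum_{h\notin A}w_hQ_{ih}$, where
$$
Q_{ih}:=D_h-\bar D-(1+W)V+4\sum_{j\in A}w_j\Delta_{jh}^2+2\sum_{l\notin A}w_l\Delta_{lh}^2.\tag{A.2}
$$
In particular,
$$
|Q_{ih}|\le Cr(r+\|Z_i\|),\qquad Q_{ih}\ge D_h-\bar D-2V.\tag{A.3}
$$
If all entries of $\theta$ are at least $e^{-o(r^2)}$ and $J_i=j$, then
$$
w_h\le1\wedge(w_h/w_j)\le e^{o(r^2)}\big(1\wedge e^{Y_i^{jh}}\big).\tag{A.4}
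$$
Finally, $G(\cdot)$ is continuous, $G(0)=\log n$, and $G'(t)\le-t$ for $t\ne a$. Hence
$$
G\le\log n-\Delta^2/2,\qquad G(\Delta')\le G-(\Delta'^2-\Delta^2)/2\quad\text{for }\Delta'\ge\Delta.\tag{A.5}
$$

### A.2 Proof of Lemma 3.4

We prove by induction on $m$ that whp $\hat\theta_j>e^{-o(r^2)}\hat\theta_l$ for all distinct $j,l$ in a common block of $\mathcal C_m$. The case $m=0$ is empty, and the case $m=M$ is the lemma.

Assume the claim for $m-1$ and write $\theta=\hat\theta$. Then the entries of each $\theta^A$ on $A$ are at least $e^{-o(r^2)}$. It suffices to show that, for every fixed $\varepsilon>0$, the probability of
$$
\theta_j\le e^{-\varepsilon r^2}\theta_l\quad\text{for some }(j,l)\in E_m\tag{A.6}
$$
tends to zero. Indeed, we can then let $\varepsilon$ decrease slowly and chain the inequalities along links.

Suppose that (A.6) holds. We work on the events of Lemma B.2 for a small $\kappa>0$, to be chosen at the end. Constants $C$ in exponents do not depend on $\kappa$.

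**Step 1: An upper bound.** Let $\theta'$ have the same restrictions as $\theta$ and give all blocks equal mass. Combining (A.1), (A.3)–(A.5) and part 4 of Lemma B.2 gives
$$
R(\theta)\le R(\theta')\le e^{G+o(r^2)}.\tag{A.7}
$$

**Step 2: The cost of unbalanced weights.** For a block $A$ and $h\notin A$, let $\theta_A:=\sum_{j\in A}\theta_j$ and $\Delta_{Ah}:=\min_{j\in A}\Delta_{jh}\ge\Delta$. Define
$$
\omega(t):=\max_{A,\ h\notin A}\Big\{1\wedge\frac{\theta_h}{\theta_A}e^{2\Delta_{Ah}(t-\Delta_{Ah})}\Big\},\qquad
F:=\max_{0\le t\le a\wedge(\Delta-2\kappa r)}ne^{-t^2/2}\omega(t),
$$
where the term in braces is $1$ if $\theta_A=0$. The function $\omega$ is nondecreasing.

Choose a constant $\varepsilon'\in(0,\Delta/r)$ with $2\Delta\varepsilon'r\le\varepsilon r^2/2$, and require $2\kappa\le\varepsilon'$. By (A.6), $\omega(t)\ge1\wedge e^{2\Delta(t-\Delta+\varepsilon'r)}$. Take $t=a\wedge(\Delta-\varepsilon'r)$ in the definition of $F$. If $t=a$, this gives $\log F\ge G+2\Delta\varepsilon'r$. Otherwise $\omega(t)=1$, and we use the first inequality in (A.5). In both cases,
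$$
F\ge e^{G+\Delta\varepsilon'r/2}.\tag{A.8}
$$

We now split the observations into three groups. Observation $i$ is *far* if $\|Z_i\|>\Delta-\kappa r$. Otherwise it is *ambiguous* if $X_i$ is ambiguous for the block of $J_i$ in the sense of Lemma B.1, and *regular* if not.

**Step 3: Regular observations.** Let $i$ be regular, with label in the block $A$. Under $\theta^A$, all but $e^{-cr^2}$ of the posterior mass lies on the nearest mean of $A$. Hence $\bar D\le(\Delta-\kappa r)^2+o(1)$ and $V=o(1)$. For $h\notin A$ we have $D_h\ge(\Delta+\kappa r)^2$. By (A.3), eventually $Q_{ih}\ge1$, and thus $\rho_i\ge1-W\ge0$.

Let $t,A,h$ attain $F$, and choose $j'\in A$ with $\Delta_{j'h}=\Delta_{Ah}$. By part 3 of Lemma B.2, at least $ne^{-t^2/2-\kappa r^2}$ observations have label $j'$ and satisfy $\|Z_i-tu_{j'h}\|\le\kappa r$. None of them is far. For each of them, the distance $\varrho$ to the nearest mean of $A$ satisfies
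$$
t-\kappa r\le\varrho\le t+\kappa r,\qquad\|X_i-\mu_h\|\le2\Delta_{Ah}-t+\kappa r .
$$
For $2\kappa<c_0$, Lemma B.1 shows that these observations are regular.

If $\theta_A=0$, then $W=0$. Otherwise
$$
\frac{1-W}W\ge\frac{\theta_h}{\theta_A}e^{(\varrho^2-D_h)/2}\ge\frac{\theta_h}{\theta_A}e^{2\Delta_{Ah}(t-\Delta_{Ah})-C\kappa r^2}.
$$
In both cases $1-W\ge\frac12\omega(t)e^{-C\kappa r^2}$. The regular observations therefore contribute at least $Fe^{-C\kappa r^2}$ to $R(\theta)$.

**Step 4: Far observations.** If $\Delta>a+2\kappa r$, there are none, by part 1 of Lemma B.2. Otherwise $\log n-\Delta^2/2\le G+C\kappa r^2$. By (A.3) and part 2 of Lemma B.2, their contribution is then at most $e^{G+C\kappa r^2}$ in absolute value.

**Step 5: Ambiguous observations.** Let $i$ be ambiguous, with label in $A$, and define $\varrho$ as in Step 3. By Lemma B.1, $c_0r\le\varrho\le\|Z_i\|$, and $\|X_i-\mu_h\|\ge2\Delta_{Ah}-\varrho+c_0r$ for every $h\notin A$. Consequently,
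$$
\tfrac12(\varrho^2-D_h)\le2\Delta_{Ah}\big(\varrho-\tfrac12c_0r-\Delta_{Ah}\big).
$$
Comparing $w_h$ with the posterior probability of the nearest mean of $A$ gives
$$
w_h\le e^{o(r^2)}\,\omega\big(\|Z_i\|-\tfrac12c_0r\big).
$$

Divide these observations into boundedly many shells $t\le\|Z_i\|<t+\kappa r$ with $t\ge c_0r$. A nonempty shell has $t\le(a+\sqrt r)\wedge(\Delta-\kappa r)$. If $\kappa\le c_0/8$, then $t':=t+\kappa r-c_0r/2$ eventually lies in the range that defines $F$, and $t^2-t'^2\ge3c_0^2r^2/8$. By (A.3) and part 2 of Lemma B.2, the shell contributes in absolute value at most
$$
ne^{-t^2/2+2\kappa r^2}\omega(t')\le Fe^{-3c_0^2r^2/16+2\kappa r^2}.
$$
For small $\kappa$, the total over all shells is at most $Fe^{-c_0^2r^2/8}$.

**Step 6: Conclusion.** Steps 3–5 yield
$$
R(\theta)\ge Fe^{-C\kappa r^2}-e^{G+C\kappa r^2}-Fe^{-c_0^2r^2/8}.
$$
By (A.8), for sufficiently small $\kappa$ the right-hand side eventually exceeds $e^{G+\Delta\varepsilon'r/4}$. This contradicts (A.7). ∎

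### A.3 Proof of Lemma 3.5

We show that whp, uniformly over $\theta$ with all entries at least $e^{-o(r^2)}$,
$$
R(\theta)=4\Delta^2U_m(\log\theta)-2\sum_{(j,l)\in E_m}\sum_{i:J_i=j}(Y_i^{jl})_++O(e^{G-cr^2}).\tag{A.9}
$$
The double sum does not depend on $\theta$. The lemma then follows from Lemma 3.4 and from (A.1) with $\theta'\propto e^{\hat b+g}$.

For $J_i=j$ and $(j,l)\in E_m$, abbreviate $Y=Y_i^{jl}$ and $s=\log(\theta_l/\theta_j)$, and put
$$
P_{il}:=4\Delta^2\psi_\Delta(Y,s)-2Y_+=\sigma(Y+s)\big\{4\Delta^2(1-\sigma(Y+s))-2Y\big\}.
$$
We must compare $\sum w_hQ_{ih}$ with $\sum P_{il}$. By (A.3) and (A.4),
$$
|w_hQ_{ih}|\le e^{o(r^2)}(r+\|Z_i\|)\big(1\wedge e^{Y_i^{jh}}\big),
$$
and $|P_{il}|$ obeys the same bound with $h=l$. Fix a small $\kappa>0$. We call the pair $(i,l)$ *relevant* if $(j,l)\in E_m$ and $\|Z_i-(a\wedge\Delta)u_{jl}\|\le\kappa r$.

If $j,h$ lie in different blocks and $(j,h)\notin E_m$, then $\Delta_{jh}\ge\Delta+cr$. By (A.5) and part 4 of Lemma B.2, the pairs that are not relevant therefore contribute $O(e^{G-cr^2})$ to either sum.

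Let $(i,l)$ be relevant. For small $\kappa$, part 1 of Lemma B.1 gives $D_h-D_j\ge\Delta_1^2$ for every $h\notin\{j,l\}$. Hence $w_h\le e^{-cr^2}w_j$ for all these $h$, and (A.2) yields
$$
w_l=\sigma(Y+s)\big(1+O(e^{-cr^2})\big),\qquad Q_{il}=4\Delta^2(1-\sigma(Y+s))-2Y+O(e^{-cr^2}).
$$
Thus $|w_lQ_{il}-P_{il}|\le e^{-cr^2}(1\wedge e^Y)$. Summing with part 4 of Lemma B.2 proves (A.9). ∎

### A.4 Proof of Lemma 3.6

Let $\tilde a$ be as in Lemma B.3. Put $t:=\Delta$ if the level is dense and $t:=\tilde a$ otherwise. For a link $(j,l)\in E_m$ and $J_i=j$, let $\zeta_i:=t(z_i^{jl}-t)$. Then
$$
Y_i^{jl}=y_0+B\zeta_i,\qquad y_0:=2\Delta(t-\Delta),\qquad B:=2\Delta/t,
$$
and the points $\zeta_i$ have intensity
$$
p_j\Lambda'e^{-\zeta-\zeta^2/(2t^2)},\qquad\Lambda':=n\varphi(t)/t.\tag{A.10}
$$
The identity $\Lambda_m=(\tilde a/\Delta)e^{(\tilde a^2-\Delta^2)/2}$ gives the limits in the following table. The last column defines $N_m$.

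| Level | $\Lambda'$ | $y_0$ | $B$ | $N_m$ |
|---|---|---|---|---|
| dense | $\Lambda_m$ | $0$ | $2$ | $\pi\Lambda_m/4$ |
| critical | $1$ | $\to2\log\lambda_m$ | $\to2$ | $1$ |
| sparse | $1$ | $\to-\infty$ | $\to2\beta_m$ | $(2-1/\beta_m)e^{y_0}$ |

In each case $N_m$ has the order of $\Lambda'e^{y_0}$. Since $a-\tilde a\to0$, we also have $\log N_m=G+o(r^2)$.

**1.** We have $|\partial_s\psi_\Delta|\le\psi_\Delta$, so $H_{jl}(s')\le e^{|s-s'|}H_{jl}(s)$. It is therefore enough to prove convergence of the finite-dimensional distributions.

At a dense level, use $\psi_\Delta(y,s)\le e^{|s|}(1+|y|)e^{-|y|}$ for $\Delta\ge1$. By (A.10) and dominated convergence,
$$
\frac{\mathbb EH_{jl}(s)}{\Lambda_m}\to\frac{p_j}2\int\sigma'(y+s)e^{-y/2}\,dy=\frac\pi4p_je^{s/2},\qquad\operatorname{Var}H_{jl}(s)=O(\Lambda_m).
$$
Chebyshev's inequality gives convergence in probability.

At the other levels, locally uniformly in $\zeta$,
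$$
\frac{\psi_\Delta(y_0+B\zeta,s)}{N_m}\to\begin{cases}\sigma'(s+2\log\lambda_m+2\zeta),&\text{critical},\\ e^{s+2\beta_m\zeta},&\text{sparse}.\end{cases}
$$
For $\zeta\le-K$ with $K$ large, the left-hand side is at most $Ce^s(2+|\zeta|)e^{B\zeta}$. Part 1 of Lemma B.3 gives joint convergence of the sums over $\zeta_i>-K$, and part 2 shows that the remainders are uniformly negligible as $K\to\infty$. The limits are those in (3.1).

**2.** For integers $0\le q\le t^2-1$, the number of points $\zeta_i$ in $I_q:=[-q-1,-q)$ is binomial. By (A.10), its mean is at least $p_j\Lambda'e^{q/2}$. Fix $q_0$. By Chebyshev's inequality and a union bound, with probability at least $1-Ce^{-q_0/2}$, every such interval with $q\ge q_0$ contains at least $p_j\Lambda'e^{q/2}/2$ points.

On this event, let $0\le s\le\Delta^2$ and $q:=\lfloor(y_0+s)/B\rfloor$. Then $q\le t^2-\Delta t/2\le t^2-1$. There are two cases.

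- If $q\ge q_0$, the points in $I_q$ satisfy $|Y_i^{jl}+s|\le B$. Hence $H_{jl}(s)\ge c\Lambda'e^{(y_0+s)/(2B)}$.
- If $q<q_0$, the points in $I_{q_0}$ satisfy $y_0+s-B(q_0+1)\le Y_i^{jl}+s\le0$. Since $\sigma'(y)\ge e^y/4$ for $y\le0$, we get $H_{jl}(s)\ge c(q_0)\Lambda'e^{y_0+s}$.

As $y_0$ is bounded above, both cases give $H_{jl}(s)\ge c(q_0)N_me^{s/(2B)}$. The claim follows because $B$ is bounded and $q_0$ is arbitrary. ∎

### A.5 Proof of Lemma 3.7

**Existence.** Each $H^*_{jl}$ is continuous, nonnegative and tends to infinity as $s\to\infty$. At a critical level, the last property follows from $\Gamma_q^{jl}/q\to1$. Thus $U^*_m$ is coercive in the differences along $E_m$, and it is invariant under shifts in $\mathcal V_m$. Minimizing $U_1^*,U_2^*,\dots$ successively over shifts in $\mathcal V_0,\mathcal V_1,\dots$ and then normalizing gives a solution of (3.2).

**Uniqueness.** Two solutions that differ by an element of $\mathcal V_{m-1}$ minimize $U_m^*$ over the same affine space. We show that their differences along $E_m$ agree, so that they differ by an element of $\mathcal V_m$. Induction then gives uniqueness.

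At dense and sparse levels, the differences agree by strict convexity. At dense levels, moreover, $\log p$ minimizes all the edge terms $p_je^{(b_l-b_j)/2}+p_le^{(b_j-b_l)/2}$ simultaneously. Hence $\theta^*=p$ if all levels are dense. It also follows that the affine space at a critical level is the deterministic space $\log p+\mathcal V_{m-1}$.

Let $m$ be critical. Fix $(j,l)\in E_m$ and $q\ge1$, and condition on all Poisson points except $\Gamma_q^{jl}$. Then $y_q:=2\log(\lambda_mp_j/\Gamma^{jl}_q)$ has a density, and $U^*_m(b)=\widetilde U(b)+\sigma'(y_q+b_l-b_j)$ with $\widetilde U$ fixed. The function
$$
\Psi(y):=\inf_{b\in\log p+\mathcal V_{m-1}}\big\{\widetilde U(b)+\sigma'(y+b_l-b_j)\big\}
$$
is Lipschitz, so it is almost surely differentiable at $y_q$. Every minimizer $b$ defines a smooth majorant of $\Psi$ that touches it at $y_q$. Therefore $\sigma''(y_q+b_l-b_j)=\Psi'(y_q)$.

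Consequently, almost surely, any two minimizing values $s,s'$ of $b_l-b_j$ satisfy $\sigma''(y_q+s)=\sigma''(y_q+s')$ for all $q$. Since $y_q\to-\infty$ and $\sigma''(y)\sim e^y$ as $y\to-\infty$, we obtain $s=s'$.

**The limit differs from $p$.** Let level $m$ be critical or sparse, let $(j,l)\in E_m$, and let $A$ be the block of $j$ in $\mathcal C_{m-1}$. If $\theta^*=p$, the derivative of $U^*_m$ at $\log p$ in the direction $\mathbf 1_A$ vanishes. Given all other Poisson points, this derivative is a nonconstant analytic function of $\Gamma_1^{jl}$, which has a density. Hence it vanishes with probability zero. ∎

### A.6 Proof of Proposition 3.13

Write $\ell=\log(\theta_1/\theta_2)$ and $\ell_0=\log(p_1/p_2)$. The estimate $\hat\ell$ minimizes $L(\ell):=H_{12}(-\ell)+H_{21}(\ell)$ over $[-\infty,\infty]$.

**1.** By Theorem 3.10, $\hat\ell\to\ell_0$ in probability. Set $y_i:=\ell_0-Y_i^{12}$ if $J_i=1$ and $y_i:=\ell_0+Y_i^{21}$ if $J_i=2$. These points are independent and have total intensity $\nu\cosh(y/2)e^{-(y-\ell_0)^2/(8\Delta^2)}$. Moreover,
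$$
L'(\ell_0+s)=\sum_i\Big\{\sigma''(y_i+s)-\frac{y_i-\ell_0}{2\Delta^2}\sigma'(y_i+s)\Big\}.
$$
For $|s|\le1$, the summands and their first two derivatives are bounded by $C(1+|y_i|)e^{-|y_i|}$. At $s=0$ they have mean zero, because the true parameter minimizes the expected SM contrast. Using $\sigma'(y)=\frac14\cosh^{-2}(y/2)$, dominated convergence gives
$$
\frac{\operatorname{Var}L'(\ell_0)}\nu\to\int\sigma''(y)^2\cosh\frac y2\,dy=\frac\pi{64},\qquad
\frac{\mathbb EL''(\ell_0)}\nu\to\int\sigma'''(y)\cosh\frac y2\,dy=\frac\pi8 .
$$
The same bound on the summands gives $\operatorname{Var}L''(\ell_0)=O(\nu)$ and $\sup_{|s|\le1}|L'''(\ell_0+s)|=O_{\mathbb P}(\nu)$.

The summands are bounded and $\nu\to\infty$, so Lindeberg's theorem applies to $L'(\ell_0)$. Expanding $L'(\hat\ell)=0$ around $\ell_0$ shows that $\sqrt\nu(\hat\ell-\ell_0)$ is asymptotically centred Gaussian with variance $(\pi/64)/(\pi/8)^2=1/\pi$.

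**2.** By passing to subsequences, we may assume that $n\to\infty$ or that $n$ is constant. In the first case, part 3 of Corollary 3.11 applies with logistic $\xi$, and $\mathbb P(\ell_0+\xi>0)=p_1$.

Let $n$ be constant. Write $z_i$, $Y_i$ and $\sigma_i$ for the displacement, the log-likelihood ratio and the posterior probability that refer to the component other than $J_i$. The $z_i$ are independent standard Gaussians, independent of the labels, and we hold them and the labels fixed as $\Delta\to\infty$. Eventually all $Y_i$ are negative, and
$$
L=\sum_i\sigma_i\,(2-z_i/\Delta-\sigma_i).
$$
If only one label occurs, then $L$ vanishes exactly when that component has weight one.

Otherwise, $L(\hat\ell)\le L(0)\to0$ forces all $\sigma_i\to0$ at $\hat\ell$. With $T_j:=\sum_{i:J_i=j}e^{Y_i}$, we have
$$
L(\ell)\le(2+o(1))\big(T_1e^{-\ell}+T_2e^\ell\big)
$$
uniformly in $\ell$, with asymptotic equality at $\hat\ell$. Hence $\hat\ell=\frac12\log(T_1/T_2)+o(1)$.

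In both cases, all the weight goes in the limit to the label of the observation with the largest $z_i$. This label has law $p$. ∎

## B Auxiliary results

**Lemma B.1** (Geometry of links and blocks).

1. *Let $(j,l)\in E_m$ and $h\notin\{j,l\}$. Then $D_h(x)-D_j(x)\ge2\Delta_1^2$ for $x=\mu_j+tu_{jl}$ with $0\le t\le\Delta_m$. Distinct links starting at $j$ have distinct directions.*
2. *There is $c_0>0$ with the following property. Let $A\in\mathcal C_{m-1}$, and let $x$ satisfy $\varrho:=\min_{j\in A}\|x-\mu_j\|\le\Delta_m$. Call $x$ ambiguous for $A$ if $|A|\ge2$ and the two smallest of the values $D_j(x)$, $j\in A$, differ by less than $c_0r^2$. If $x$ is ambiguous, then for all $h\notin A$,*
$$
\varrho\ge c_0r,\qquad\varrho+\|x-\mu_h\|\ge2\min_{j\in A}\Delta_{jh}+c_0r.
$$

*Proof.* 1. The index $h$ shares a block of $\mathcal C_{m-1}$ with at most one of $j,l$. Hence one of $\Delta_{hj},\Delta_{hl}$ is at least $\Delta_m$, and the other is at least $\Delta_1$. In particular, no mean lies in the interior of a link, which proves the claim on directions.

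The function $D_h-D_j$ is affine. At $t=0$ it is at least $4\Delta_1^2$. At $t=\Delta_m$, the parallelogram law shows that it equals $2\Delta_{hj}^2+2\Delta_{hl}^2-2\Delta_m^2\ge2\Delta_1^2$.

2. By scaling, take $r=1$. Let $\delta(x)$ be the difference between the two smallest values $D_j(x)$, $j\in A$, and let
$$
e(x):=\varrho+\|x-\mu_h\|-2\min_{j\in A}\Delta_{jh}\ge0.
$$
If $\varrho=0$, then $\delta(x)>0$. If $e(x)=0$, equality holds in the triangle inequality, so every nearest mean of $A$ equals $x+\varrho(x-\mu_h)/\|x-\mu_h\|$. Here $x\ne\mu_h$ because $\varrho\le\Delta_m$. The nearest mean is therefore unique, and again $\delta(x)>0$.

Thus the continuous function $\max\{\delta,\varrho\wedge e\}$ is positive on the compact set $\{\varrho\le\Delta_m\}$. Let $c_0$ be the smallest of its minima over the finitely many choices of $m,A,h$. ∎

**Lemma B.2** (Counting Gaussian observations). *Fix $\kappa>0$. Whp, the following hold for all $j\ne h$.*

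1. *$\max_i\|Z_i\|\le a+\sqrt r$.*
2. *For all $t\in[0,\Delta_M]$, $\sum_i(r+\|Z_i\|)\mathbf 1(\|Z_i\|\ge t)\le ne^{-t^2/2+\kappa r^2}$.*
3. *For all $t\in[0,a\wedge\Delta_M]$, at least $ne^{-t^2/2-\kappa r^2}$ observations satisfy $J_i=j$ and $\|Z_i-tu_{jh}\|\le\kappa r$.*
4. *We have*
$$
\sum_{i:J_i=j}(r+\|Z_i\|)\big(1\wedge e^{Y_i^{jh}}\big)\le e^{G(\Delta_{jh})+o(r^2)}.
$$
*The terms with $\|Z_i-(a\wedge\Delta_{jh})u_{jh}\|>\kappa r$ sum to at most $e^{G(\Delta_{jh})-\kappa^2r^2/4}$.*

*Proof.* 1. Use $\mathbb P(\|Z_i\|>\sqrt d+x)\le e^{-x^2/2}$ and a union bound.

2. The sum has expectation at most $ne^{-t^2/2+o(r^2)}$. Apply Markov's inequality on a grid whose mesh is a sufficiently small multiple of $r$, and use monotonicity in $t$.

3. Take the grid of nonnegative multiples of $\kappa r/4$, and let $t'$ be its largest point not exceeding $(t-\kappa r/4)_+$. The unit ball around $t'u_{jh}$ eventually lies in the ball in question. The number of observations with label $j$ and noise in this unit ball is binomial, with mean at least $cne^{-(t'+1)^2/2}$. This mean tends to infinity because $t'=0$ or $t'\le a-\kappa r/4$. By Chebyshev's inequality, whp the count is at least half its mean at each of the boundedly many grid points concerned.

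4. By part 1, we may restrict the sum to $\|Z_i\|\le a+\sqrt r$. On this ball, the function
$$
\chi(z):=\log n-\tfrac12\|z\|^2+\min\{0,\,2\Delta_{jh}(\langle z,u_{jh}\rangle-\Delta_{jh})\}
$$
is $1$-strongly concave. It is maximized at $z_0=\{(a+\sqrt r)\wedge\Delta_{jh}\}u_{jh}$, where it equals $G(\Delta_{jh})+O(r^{3/2})$. Hence
$$
\chi(z)\le G(\Delta_{jh})+O(r^{3/2})-\tfrac12\|z-z_0\|^2.
$$
The expectation of either restricted sum is at most the integral of $(r+\|z\|)e^{\chi(z)}$ over the corresponding region. For the second sum, $\|z-z_0\|\ge\kappa r-\sqrt r$ on that region. Markov's inequality gives both claims. ∎

**Lemma B.3** (Extremes along links). *Let $\tilde a>0$ solve $n\varphi(\tilde a)/\tilde a=1$, so that $a-\tilde a\to0$. For a link $(j,l)$ and $J_i=j$, put $\zeta_i^{jl}:=\tilde a(z_i^{jl}-\tilde a)$.*

1. *For every $K$, the point processes $\{\zeta_i^{jl}\}_i$ on $[-K,\infty]$ converge, jointly over all links, to the independent Poisson processes $\{\log(p_j/\Gamma_q^{jl})\}_q$.*
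2. *For $B\ge3/2$ and $K\ge0$,*
$$
\mathbb E\sum_{i:\,\zeta_i^{jl}\le-K}(2+|\zeta_i^{jl}|)e^{B\zeta_i^{jl}}\le Ce^{-K/4}.
$$
3. *If $\Delta/a\to\infty$, then $\sum_{i:J_i=j}e^{2\Delta(z_i^{jl}-z^*_{jl})}\to1$ in probability.*

*Proof.* The points $\zeta_i^{jl}$ have intensity $p_je^{-\zeta-\zeta^2/(2\tilde a^2)}$, which increases to $p_je^{-\zeta}$. Integrating against this upper bound gives part 2.

For distinct links $(j,l)$ and $(j,l')$, Lemma B.1 gives $\|u_{jl}+u_{jl'}\|<2$. The probability that a given observation contributes a point above $-K$ to both links is therefore at most
$$
\exp\Big(-\frac{2(\tilde a-K/\tilde a)^2}{\|u_{jl}+u_{jl'}\|^2}\Big)=o(1/n).
$$
After discarding such observations, each observation contributes at most one point to the disjoint union of one copy of $[-K,\infty]$ per link. We use the Poisson limit theorem for triangular arrays: point processes of $n$ independent, identically distributed points whose intensities converge vaguely tend to the Poisson process with the limiting intensity (Resnick, 1987, Proposition 3.21). The restrictions of the limit to the different copies are independent, which proves part 1.

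For part 3, fix $B\ge2$. Whp the sum is at least one and at most $\sum_i\exp\{B(\zeta_i^{jl}-\max_{i'}\zeta_{i'}^{jl})\}$. By parts 1 and 2, this upper bound converges in distribution to $\sum_q(\Gamma^{jl}_1/\Gamma^{jl}_q)^B$. The latter tends to one almost surely as $B\to\infty$. ∎
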